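\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\bA{\mathbf{A}}
\newcommand\bI{\mathbf{I}}
\newcommand\bV{\mathbf{V}}
\newcommand\bY{\mathbf{Y}}
\newcommand\bv{\mathbf{v}}
\newcommand\bDelta{\boldsymbol{\Delta}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\mcB{\mathcal{B}}
\newcommand\mcC{\mathcal{C}}
\newcommand\mcD{\mathcal{D}}
\newcommand\mcE{\mathcal{E}}
\newcommand\mcF{\mathcal{F}}
\newcommand\mcG{\mathcal{G}}
\newcommand\mcH{\mathcal{H}}
\newcommand\mcI{\mathcal{I}}
\newcommand\mcJ{\mathcal{J}}
\newcommand\mcK{\mathcal{K}}
\newcommand\mcL{\mathcal{L}}
\newcommand\mcM{\mathcal{M}}
\newcommand\mcN{\mathcal{N}}
\newcommand\mcP{\mathcal{P}}
\newcommand\mcQ{\mathcal{Q}}
\newcommand\mcR{\mathcal{R}}
\newcommand\mcS{\mathcal{S}}
\newcommand\mcU{\mathcal{U}}
\newcommand\mcV{\mathcal{V}}
\newcommand\mcW{\mathcal{W}}
\newcommand\mcX{\mathcal{X}}
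\newcommand\fP{\mathfrak{P}}
\DeclareMathOperator{\diag}{dg}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Inverter Probing for Meshed Grids: Conditions for\\
Generic Identifiability from Two or Three Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverter probing reveals a radial feeder when every leaf is probed and every bus is metered. This work asks which buses must be probed once the grid has loops. We assume a linearized single-phase model, noiseless voltages at all buses, and generic line admittances and probing patterns. If the topology is known, two patterns determine all admittances if and only if every leaf is probed, every loop has three disjoint paths to the probing buses and the substation, and a Laman-type count holds. With four paths per loop and a slightly stronger count, three patterns also determine the topology among all connected grids having no more lines. If every line meets an unprobed bus of degree two, the weaker conditions are necessary and sufficient for recovering topology and admittances together from two patterns, and a polynomial-time algorithm does so. The conditions bound neither the bus degrees nor the number of loops. For example, a rectangular street grid of any size that is fed at one corner is identified by inverters at the other three corners.
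\end{abstract}

\section{Introduction}\label{sec:intro}
Operating a distribution grid requires a model of its lines, and utility records are often incomplete. Cavraro and Kekatos proposed to obtain this model by perturbing inverter injections and recording the voltage response~\cite{CK19}. They proved that a radial feeder metered at all buses is identifiable if all of its leaves are probed. Graph algorithms and partial metering were treated in~\cite{CK18}, where meshed grids are listed as an open direction; see also the survey~\cite{DKC}. Loops are present in urban networks and whenever tie switches are closed. The analysis of~\cite{CK19} does not extend to them, because its level sets rely on the unique path from a bus to the substation.

Existing guarantees for meshed grids rely on rich excitation. Statistical methods use random injections throughout the grid~\cite{Liao,DTCS}. The admittance matrix can be found by regression if the voltage data have full rank~\cite{Yuan}, and sparsity reduces the number of snapshots when the voltages are suitably random~\cite{LWL}. Rin \emph{et al.} connect admittance estimation to the rigidity matrix of a bar framework~\cite{Rin24}. They give a rank test for a known graph, and snapshot counts for trees and for complete or nearly complete graphs, the last under generic voltages~\cite{Rin26}. Voltages induced by a few inverters are far from generic, since Kirchhoff's current law holds at every other bus.

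Related questions arise outside power systems. Critical planar resistor networks can be recovered from boundary data alone~\cite{CIM}, with a number of boundary nodes that grows with the network. For directed networks with known topology, generic identifiability requires each node to have as many disjoint paths to the measured nodes as it has out-neighbors~\cite{HGB}. In graph drawing, probing voltages are known as Tutte or rubber band embeddings~\cite{Tutte,LLW}, and~\cite{EHN} asks when a given drawing arises from some choice of weights.

This work makes three contributions, all for noiseless voltages at every bus and generic parameters. First, Theorem~\ref{th:adm} characterizes the graphs and probing sets for which two patterns determine all line admittances. Second, Theorem~\ref{th:top} shows that under slightly stronger conditions three patterns determine the topology too. The only prior information is a bound on the number of lines, which replaces the radiality constraint of~\cite{CK19}. Third, for grids in which every line meets an unprobed bus of degree two, Theorem~\ref{th:alg} gives an exact characterization and an efficient algorithm. In large families of meshed grids, two or three inverters therefore suffice.

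Several ideas are borrowed from rigidity theory. If all buses are probed, Theorem~\ref{th:adm} is the Geiringer--Laman theorem~\cite{Laman}. For grids with the largest admissible number of lines, it is closely related to the Jackson--Jord\'an theorem on global rigidity~\cite{JJ}. We use parallel redrawings~\cite{Whiteley}, entrywise products of linear spaces~\cite{Bernstein}, and the comparison of measurement varieties~\cite{GTT}. The new step handles the non-generic voltages produced by probing. It combines the positivity of ohmic losses with a linear version of Kneser's theorem~\cite{MZ}, applied once to voltage drops and once to currents.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:adm} and~\ref{sec:top} treat admittances and topology, Section~\ref{sec:ex} applies the results to two families of grids, and Section~\ref{sec:con} concludes. The longer proofs are in the appendix.

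As for \emph{notation}, boldface letters denote matrices and their rows, and calligraphic letters denote sets and subspaces. Vectors indexed by lines or buses are written in plain type and multiplied entrywise. The indicator of a set $\mcE$ is $1_\mcE$. Vectors in $\R^\mcE$ are extended by zero when needed, and $\mcU|_\mcE$ is the restriction of a subspace $\mcU$ to the coordinates in $\mcE$. For two-dimensional vectors, $a\wedge b:=a_1b_2-a_2b_1$.

\section{Modeling Preliminaries}\label{sec:model}
\subsection{Preliminaries from graph theory}
A grid is a connected simple graph $\mcG=(\mcN,\mcL)$ with buses $\mcN=\{0,\ldots,N\}$ and $L$ lines. Bus $0$ is the substation. The probing buses form a set $\mcC\subseteq\mcN\setminus\{0\}$ of size $C\geq1$, and the buses in $\mcC\cup\{0\}$ are called \emph{anchors}. A \emph{leaf} is a non-substation bus of degree one, and a \emph{loop} is a cycle. A non-anchor bus of degree two is a \emph{pass-through} bus. A \emph{section} is a maximal path whose interior buses are all pass-through.

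A set of buses is \emph{$\kappa$-linked} if $\kappa$ vertex-disjoint paths, possibly of length zero, join it to the anchors. For $\mcK\subseteq\mcN$, a \emph{piece} of $\mcK$ is either a line with both ends in $\mcK$, or the set of all lines incident to one anchor-free component of $\mcG-\mcK$. The buses of $\mcK$ met by a piece are its \emph{attachments}. The union of the pieces is the \emph{zone} of $\mcK$, and their number is $\beta(\mcK)$. Probing currents can enter the zone only through $\mcK$.

By Menger's theorem, a set fails to be $\kappa$-linked exactly when it is separated from the anchors by some $\mcK$ with $|\mcK|<\kappa$. Hence all loops are $\kappa$-linked if and only if no zone of fewer than $\kappa$ buses contains a loop. We use the following conditions.
\begin{itemize}
\item[(a)] Every leaf is probed.
\item[(b)] Every loop is $3$-linked.
\item[(c)] $\beta(\mcK)\leq2|\mcK|-3$ whenever $|\mcK|\geq2$.
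\item[(b$^+$)] Every loop is $4$-linked.
\item[(c$^+$)] $\beta(\mcK)\leq2|\mcK|-5$ whenever the zone of $\mcK$ contains more than one loop.
\end{itemize}

\begin{lemma}\label{le:zone}
Assume (a) and (b).
\renewcommand{\labelenumi}{\roman{enumi})}
\begin{enumerate}
\item The zone of at most one bus is empty. The zone of two buses is empty or is a path between them whose interior buses are pass-through.
\item Every pair of buses is $2$-linked. Every set of three or more buses not contained in a section is $3$-linked.
\item If the zone of $\mcK\neq\emptyset$ has $\mu$ independent loops, then $\beta(\mcK)\leq|\mcK|-1+\mu$. Equality forces every piece to have exactly two attachments.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $|\mcK|\leq2$, the zone is a forest by (b), and its vertices of degree one lie in $\mcK$ by (a). This gives i), and Menger's theorem gives ii). The bipartite graph joining pieces to their attachments has at most $\mu$ independent loops, so it has at most $\beta(\mcK)+|\mcK|-1+\mu$ edges. Every piece has at least two attachments by i), and iii) follows.
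\end{IEEEproof}

By iii), conditions (a), (b$^+$), and (c$^+$) imply (c). On a tree, all conditions follow from (a). Under (b), every loop has at least three buses that are not pass-through. The sections then partition the lines, and two sections share at most one bus.

\subsection{Power flow model}
Let $\bA$ be the $L\times N$ branch-bus incidence matrix with the substation column removed. Let $y\in\C^L$ collect the line admittances, and set $\bY(y):=\bA^\top\diag(y)\bA$. All grids are \emph{passive}, meaning that $\real y_\ell>0$ for every line, so $\bY(y)$ is invertible. Linearizing at the flat voltage profile, injection changes $(p,q)$ alter the voltage magnitudes by~\cite{BZ}
\begin{equation*}
\real\{\bY^{-1}(y)\}\,p+\imag\{\bY^{-1}(y)\}\,q .
\end{equation*}

A \emph{probing pattern} is a vector in $\R^C$, applied once as an active and once as a reactive perturbation. Stack $T$ patterns in $\bDelta\in\R^{C\times T}$, and let $\bI_\mcC$ hold the columns of the identity matrix indexed by $\mcC$. Combining the two magnitude responses gives the data
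\begin{equation}\label{eq:data}
\bV=\bY^{-1}(y)\,\bI_\mcC\bDelta\in\C^{N\times T}.
\end{equation}
Row $n$ of $\bV$ is denoted by $\bv_n$, and $\bv_0:=\mathbf{0}$. On a resistive grid, $y$ is real and active probing alone provides $\bV$.

A property is \emph{generic} if it holds outside a proper algebraic set of pairs $(y,\bDelta)$. It then holds for almost all real $\bDelta$ and passive complex $y$, and also for almost all real $\bDelta$ and positive real $y$.

For positive weights $w\in\R^L$, a potential on $\mcN$ is \emph{harmonic} if it satisfies the current law at every non-anchor bus. Such a potential is determined by its values at the anchors. The next fact is due to Linial, Lov\'asz, and Wigderson~\cite{LLW}.

\begin{lemma}\label{le:link}
For generic $w>0$, the harmonic potentials restricted to a $\kappa$-linked set form a space of dimension at least $\kappa$.
\end{lemma}

\begin{IEEEproof}
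Give weight $M$ to the lines of the $\kappa$ paths, each stopped at its first anchor, and unit weight to all other lines. For fixed anchor values, the harmonic potential minimizes the losses, which stay bounded as $M\to\infty$. It therefore tends to a constant along each path. The relevant $\kappa\times\kappa$ minor tends to one, so it is a nonzero rational function of $w$.
\end{IEEEproof}

\section{Grid Probing for Admittance Identification}\label{sec:adm}
\subsection{Problem formulation}
Suppose first that $\mcG$ is known and $y$ is sought. The equations $\bY(y)\bV=\bI_\mcC\bDelta$ are linear in $y$. Following rigidity theory, call $\omega\in\C^L$ a \emph{stress} if $\bY(\omega)\bV=\mathbf{0}$. Since passivity is an open condition, the admittances are identifiable if and only if the only stress is zero. The task is to decide this from $(\mcG,\mcC)$ alone, before any data are collected.

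\subsection{Identifiability analysis}
It will suffice to study real weights and two patterns. A \emph{state} is a pair $(w,x)$ in which $w>0$, the two columns of $x\in\R^{L\times2}$ are the line voltage drops of harmonic potentials, and every row $x_\ell$ is nonzero. Under (a) and (b), Lemmas~\ref{le:zone} and~\ref{le:link} show that states exist. They form a manifold $\mcM$ of dimension $L+2C$, with coordinates $(w,\bDelta)$. A state is \emph{stressed} if it has a nonzero stress. The key result, proved in the appendix, limits the size of the set of stressed states.

\begin{proposition}\label{pro:key}
Assume (a).
\renewcommand{\labelenumi}{\roman{enumi})}
\begin{enumerate}
\item Under (b) and (c), no nonempty open subset of $\mcM$ consists of stressed states.
\item Under (b$^+$) and (c$^+$), no smooth hypersurface of $\mcM$ on which $(w,x)\mapsto w$ is a submersion consists of stressed states.
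\end{enumerate}
\end{proposition}

Part ii) is needed in Section~\ref{sec:top}. Part i) yields the first main result.

\begin{theorem}\label{th:adm}
Let $\mcG$ be known and $T=2$. If (a), (b), and (c) hold, the data in \eqref{eq:data} generically determine $y$. If one of these conditions fails, the data do not determine $y$ for any passive $y$ and any $\bDelta$. If (a) or (b) fails, this remains so for every $T$.
\end{theorem}

\begin{IEEEproof}
Under (a)--(c), Proposition~\ref{pro:key} provides an unstressed state. Hence some $L\times L$ minor of the map $\omega\mapsto\bY(\omega)\bV$ is a nonzero rational function of $(y,\bDelta)$. This proves sufficiency.

If (a) fails, the line feeding an unprobed leaf has zero drop, and its indicator is a stress.

If (b) fails, some loop lies in the zone of a set $\mcK$ with $|\mcK|\leq2$. By passivity, the voltages in a zone are determined by those on $\mcK$ and are affine combinations of them. The drops around the loop thus have the form $\alpha_\ell\theta$ for one row vector $\theta$. If some $\alpha_\ell=0$, the indicator of $\ell$ is a stress. Otherwise, orient the loop cyclically and take $\omega_\ell=1/\alpha_\ell$ on it.

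If (c) fails at $\mcK$, record for each piece $\mcP$ the currents $g_n\in\C^2$ entering it at the buses $n\in\mcK$. They satisfy $\sum_n g_n=0$ and $\sum_n\bv_n\wedge g_n=0$. These are three independent conditions, unless all voltages on $\mcK$ coincide, in which case the currents vanish. Since $\beta(\mcK)>2|\mcK|-3$, the records satisfy a nontrivial linear relation with coefficients $\gamma_\mcP$. Then $\sum_\mcP\gamma_\mcP1_\mcP y$ is a nonzero stress.
\end{IEEEproof}

Condition (c) is stronger than the Laman count on subgraphs. The triangular prism satisfies the Laman count. If its anchors are the three buses of one triangle, those buses have four pieces, and the admittances are not identifiable.

\section{Topology Identification}\label{sec:top}
\subsection{Problem formulation}
Suppose now that $\mcG$ is unknown. Some prior information is then necessary. For instance, a new line across a pass-through bus closes a loop with collinear voltages, and moving along the resulting stress gives a different grid with the same data. In~\cite{CK19}, the candidates are the connected grids with $N$ lines. Accordingly, we call the grid \emph{identifiable} if $(\mcG,y)$ is the only connected passive grid on $\mcN$ that has at most $L$ lines and satisfies \eqref{eq:data}. Equivalently, it is the unique sparsest grid explaining the data, so $L$ need not be known. Competing grids are not required to be generic or to satisfy any of our conditions.

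\subsection{Identifiability analysis}
Changing the admittance of a line $(i,j)$ changes $\bV$ by a rank-one matrix whose rows are multiples of $\bv_i-\bv_j$. The next result, proved in the appendix, shows that the true grid cannot imitate this effect for a line it does not have, except within a section.

\begin{proposition}\label{pro:rank}
Assume (a), (b$^+$), and (c$^+$), and let $T=3$. Let $i$ and $j$ be distinct buses not lying on a common section. Generically, $\bv_i\neq\bv_j$, and no $\omega\neq0$ makes every row of $\bY(\omega)\bV$ a multiple of $\bv_i-\bv_j$.
\end{proposition}

\begin{theorem}\label{th:top}
Under (a), (b$^+$), and (c$^+$), the topology and the admittances are generically identifiable from $T=3$ patterns.
\end{theorem}

\begin{IEEEproof}
For a connected graph $\mcG'$ on $\mcN$, let $\mcV(\mcG')$ be the Zariski closure of the set of pairs $(\bDelta,\bV)$ it produces with complex parameters. This variety is irreducible. By Theorem~\ref{th:adm}, $\dim\mcV(\mcG)=CT+L$.

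Let $\mcG'$ have at most $L$ lines, so that $\dim\mcV(\mcG')\leq CT+L$. If $\mcV(\mcG')\neq\mcV(\mcG)$, generic data of $\mcG$ lie outside $\mcV(\mcG')$. There are finitely many graphs, so only those with $\mcV(\mcG')=\mcV(\mcG)$ need attention. Such a $\mcG'$ has exactly $L$ lines. At a generic point of the common variety, the differentials of both parametrizations are isomorphisms onto the tangent space. In particular, $\mcG'$ has no nonzero stress there.

The tangent vectors that keep $\bDelta$ fixed are the matrices $\bY^{-1}(y)\bY(\omega)\bV$. Varying one line $(i,j)$ of $\mcG'$ gives a nonzero tangent vector whose rows are multiples of $\bv_i-\bv_j$. By Proposition~\ref{pro:rank}, buses $i$ and $j$ lie on a common section of $\mcG$.

The voltages on a section are collinear, so a loop of $\mcG'$ among its buses would carry a stress. Thus $\mcG'$ has at most as many lines as $\mcG$ among the buses of each section. The totals agree, so $\mcG'$ induces a spanning tree on each section. An interior bus of the section cannot be a leaf of this tree, since it would be an unprobed leaf of $\mcG'$. Therefore $\mcG'$ is obtained from $\mcG$ by reordering the interior buses of sections.

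Finally, suppose such a $\mcG'$ reproduces generic data of $\mcG$ with passive lines. Replace each section by its series equivalent in both grids. The two reduced graphs coincide. They have no nonzero stress, because it would lift to $\mcG$. Hence the series impedances agree, and so do the section currents, which are nonzero. If $m$ is an end of a section and $n$ lies on it, then $\bv_n-\bv_m$ is the section current times the impedance $\zeta_n$ between $m$ and $n$. So $\zeta_n$ is the same in both grids. By passivity, $\real\zeta_n$ increases strictly along the section. This fixes the order of the buses and every line impedance.
\end{IEEEproof}

\subsection{Topology identification algorithm}
Theorem~\ref{th:top} leaves a combinatorial search to be done. No search is needed if every section contains an intermediate bus, since the data then draw the grid in $\C^2$. Consider these steps.
\begin{itemize}
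\item[s1)] Find the maximal sets of three or more buses whose voltages $\bv_n$ lie on one complex affine line.
\item[s2)] In each set, mark as \emph{ends} the buses that are anchors or belong to another such set.
\item[s3)] Join the two ends of each set by one line. Solve the linear current equations for the admittances of these lines.
\item[s4)] Compute each $\zeta_n$ as in the preceding proof, sort by $\real\zeta_n$, and take successive differences.
\end{itemize}

\begin{theorem}\label{th:alg}
Suppose every line meets a pass-through bus, and let $T=2$. The grid is generically identifiable if and only if (a), (b), and (c) hold. In that case, s1)--s4) generically recover it in polynomially many arithmetic operations.
\end{theorem}

\begin{IEEEproof}
Necessity follows from Theorem~\ref{th:adm}. Assume (a)--(c). By Lemmas~\ref{le:zone} and~\ref{le:link}, generic voltages are distinct, and three of them are collinear exactly when their buses share a section. Two sections share at most one bus, so s1) returns the bus sets of the sections. A non-anchor end has degree at least three, so s2) is correct. The system in s3) has a unique solution by Theorem~\ref{th:adm}, and s4) was justified above.

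For uniqueness, it again suffices to consider $\mcG'$ with $\mcV(\mcG')=\mcV(\mcG)$. This graph has $L$ lines and is generically free of stresses, so it satisfies (a) and (b). It has the same generic collinear sets as $\mcG$. Hence the bus set of every section of $\mcG$ is that of a section of $\mcG'$. These sections account for all $L$ lines of $\mcG'$, and s2) gives them the same ends. The last paragraph of the proof of Theorem~\ref{th:top} now applies.
\end{IEEEproof}

\section{Two Families of Meshed Grids}\label{sec:ex}
In both examples, the number of inverters is independent of the size of the grid.

\begin{example}\label{ex:street}
Let $\mcG$ be a rectangular lattice with at least two rows and two columns. Place the substation at one corner and inverters at the other three. Then three patterns generically identify the topology and all admittances.
\end{example}

\begin{IEEEproof}
We check the conditions of Theorem~\ref{th:top}. There are no leaves. Given a loop, start at the left end of one of its topmost horizontal lines, go up to the boundary, and then go left to the corner. The four rotations of this rule give four disjoint paths, which proves (b$^+$).

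Every piece of a set $\mcK$ contains a straight segment joining two buses of $\mcK$ that are consecutive in a row or column. This is clear for a single line. For an anchor-free component, follow a side of the lattice if the component meets one, and any row through the component otherwise. Hence $\beta(\mcK)\leq2|\mcK|-\nu$, where $\nu$ is the total number of rows and columns meeting $\mcK$. This gives (c$^+$) when $\nu\geq5$.

If $\nu\leq4$ and the zone has a loop, then $|\mcK|\geq4$, so $\mcK$ consists of the corners of a rectangle. We have $\beta(\mcK)\leq3$ unless its four sides lie in four different pieces. That forces a unit square, whose zone is then a single loop.
\end{IEEEproof}

\begin{example}\label{ex:cubic}
Take a triangle-free, $3$-connected graph with all degrees equal to three, and insert at least one bus on each edge. Place the substation and two inverters at any three original vertices. Then s1)--s4) generically recover the grid from two patterns. A single inverter cannot identify it.
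\end{example}

\begin{IEEEproof}
There are no leaves, and $3$-connectivity gives (b). Each piece has at least two attachments, so $\beta(\mcK)\leq\lfloor3|\mcK|/2\rfloor$. This gives (c) for $|\mcK|\geq5$, and Lemma~\ref{le:zone} gives it for $|\mcK|=2$. A violation with $|\mcK|\in\{3,4\}$ would require a two-attachment piece on every pair of buses in $\mcK$. These pieces are paths and would form a triangle of the original graph. So Theorem~\ref{th:alg} applies. With one inverter, (b) fails.
\end{IEEEproof}

\section{Conclusions}\label{sec:con}
The rule of probing all leaves has been extended to meshed grids. For generic parameters and noiseless voltages at all buses, conditions (a)--(c) describe exactly when two patterns determine the admittances. Conditions (a), (b$^+$), and (c$^+$) let three patterns determine the topology too.

We have not shown that (b$^+$) and (c$^+$) are the weakest conditions for topology recovery, and Theorem~\ref{th:alg} shows that they can be relaxed for some grids. We also have no efficient algorithm in the full generality of Theorem~\ref{th:top}. Sensitivity to noise is not quantified, and it may be severe when few inverters probe a large grid. These questions remain open, along with partial metering and multiphase models.

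\appendix
For a set of lines $\mcE$, let $r(\mcE)$ be the rank of the corresponding rows of $\bA$. Let $k(\mcE)$ be the number of anchor-free components left after deleting $\mcE$ from $\mcG$. Define the spaces of drops and of flows as
\begin{align*}
\mcX&:=\operatorname{range}(\bA)\subseteq\R^L,\\
\mcF&:=\{f\in\R^L:(\bA^\top f)_n=0\text{ at all non-anchors }n\}.
\end{align*}
The space $\mcX^\perp$ consists of circulations, and $\mcF^\perp$ consists of the drops of potentials vanishing at the anchors. Thus $\mcX^\perp\subseteq\mcF$ and $\mcF^\perp\subseteq\mcX$. Moreover,
\begin{equation*}
\dim\mcX|_\mcE=r(\mcE),\qquad\dim(\mcF^\perp\cap\R^\mcE)=k(\mcE).
\end{equation*}

We first extend the counts (c) and (c$^+$) from pieces to arbitrary sets of lines. For a family $\fP$ of disjoint nonempty line sets, called parts, with union $\mcE$, define
\begin{equation*}
\sigma(\fP):=2r(\mcE)-\sum_{\mcP\in\fP}\big(2k(\mcP)+1\big).
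\end{equation*}

\begin{lemma}\label{le:count}
Let $\fP$ be nonempty. Under (a)--(c), $\sigma(\fP)\geq1$. Under (a), (b$^+$), and (c$^+$), $\sigma(\fP)\geq3$ if $\mcE$ contains more than one loop.
\end{lemma}

\begin{IEEEproof}
Use induction on the number of parts and, for a fixed number of parts, downward induction on the bounded quantity $\sum_\mcP k(\mcP)$. There are three cases.

\emph{Case 1: two parts satisfy $k(\mcP\cup\mcP')>k(\mcP)+k(\mcP')$.} Merging them lowers $\sigma$ and preserves $\mcE$, so induction applies. In the remaining cases we may assume that, for any two parts,
\begin{equation}\label{eq:additive}
\mcF^\perp\cap\R^{\mcP\cup\mcP'}=(\mcF^\perp\cap\R^{\mcP})\oplus(\mcF^\perp\cap\R^{\mcP'}).
\end{equation}

\emph{Case 2: deleting some part $\mcP_1$ leaves an anchor-free component with a nonempty line set $\mcJ$.} Let $\mcP$ be another part, and let $\xi\in\mcF^\perp\cap\R^\mcP$. Set the potential of $\xi$ to zero outside that component. The new drops are supported on $\mcP_1\cup\mcP$ and equal $1_\mcJ\xi$ on $\mcP$. By \eqref{eq:additive}, $1_\mcJ\xi\in\mcF^\perp$. Hence $k(\mcP)=k(\mcP\cap\mcJ)+k(\mcP\setminus\mcJ)$. Also, $k(\mcP_1\cup\mcJ)=k(\mcP_1)+r(\mcJ)$.

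Let $\fP_{\rm in}$ consist of the nonempty sets $\mcP\cap\mcJ$. Let $\fP_{\rm out}$ consist of $\mcP_1\cup\mcJ$ and the nonempty sets $\mcP\setminus\mcJ$ with $\mcP\neq\mcP_1$. Since $r(\mcE\cap\mcJ)+r(\mcE\cup\mcJ)\leq r(\mcE)+r(\mcJ)$, we obtain
\begin{equation*}
\sigma(\fP)\geq\sigma(\fP_{\rm in})+\sigma(\fP_{\rm out}).
\end{equation*}
The family $\fP_{\rm in}$ has fewer parts than $\fP$, so it is empty or has $\sigma\geq1$. Either way, $\sigma(\fP_{\rm in})\geq0$ and its values of $k$ sum to less than $r(\mcJ)$. Thus $\fP_{\rm out}$ has a larger sum of $k$ than $\fP$, and no more parts. Its union contains $\mcE$, so induction applies.

\emph{Case 3: for every part, all anchor-free components are single buses.} Let $\mcI$ be the set of these buses. Each has all of its lines in one part, so $|\mcI|=\sum_\mcP k(\mcP)$. For the $a$-th connected component of the graph formed by $\mcE$, let $\mcK_a$ be its set of buses outside $\mcI$. This component is a union of pieces of $\mcK_a$, each contained in one part. In particular $|\mcK_a|\geq2$. Since $r(\mcE)-|\mcI|=\sum_a(|\mcK_a|-1)$, we get
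\begin{equation*}
\sigma(\fP)\geq\sum_a\big(2|\mcK_a|-2-\beta(\mcK_a)\big).
\end{equation*}
Each term is at least one by (c). Under the stronger conditions, a term is at least three if its zone has several loops. It is at least two if its zone has one loop, because then $|\mcK_a|\geq4$ and $\beta(\mcK_a)\leq|\mcK_a|$. Both claims follow.
\end{IEEEproof}

We next recall a result on products of subspaces. A subspace $\mcU$ \emph{splits along} $\mcE'$ if $1_{\mcE'}\mcU\subseteq\mcU$. The minimal nonempty subsets of its support along which it splits are its \emph{blocks}, and they partition the support. We call $\mcU$ \emph{connected on} $\mcE$ if $\mcE$ is its only block. Let $\mcU*\mcU'$ be the span of all entrywise products. The theorem of Mirandola and Z\'emor~\cite[Th.~3.3 and Lemma~2.7]{MZ} gives, for $\mcU,\mcU'\subseteq\R^\mcE$ with $\mcU*\mcU'$ connected on $\mcE$,
\begin{equation}\label{eq:kneser}
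\dim(\mcU*\mcU')\geq\dim\mcU+\dim\mcU'-1.
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:key}]
Suppose that $\mcD\subseteq\mcM$ is a set of stressed states of the excluded kind. Let $c\in\{0,1\}$ be its codimension. Write $f_\ell:=w_\ell x_\ell$, so that $x\in\mcX^2$ and $f\in\mcF^2$. Let $\mcH_w$ be the space of harmonic drops.

\emph{Step 1: four spaces.} For a state and a line set $\mcE$, define
\begin{align*}
\mcS(\mcE)&:=\{\rho\in\R^\mcE:\rho f\in(\mcX^\perp)^2\},\\
\mcB(\mcE)&:=\{\psi\in\R^\mcE:\psi x\in(\mcX|_\mcE)^2\},\\
\mcQ(\mcE)&:=\{\psi\in\R^\mcE:\psi x\in(\mcF^\perp)^2\},\\
\mcR(\mcE)&:=\{\rho\in\R^\mcE:\rho f\in(\mcF|_\mcE)^2\}.
\end{align*}
The real stresses are the vectors $\rho w$ with $\rho\in\mcS(\mcL)$, while $\mcB$ describes parallel redrawings. Exchanging $(\mcX,x)$ with $(\mcF,f)$ exchanges $(\mcS,\mcB)$ with $(\mcQ,\mcR)$. We refer to this as duality.

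Put $s(\mcE):=\dim\mcS(\mcE)$ and $t(\mcE):=\dim\mcQ(\mcE)$. The map $\xi\mapsto(f_\ell\wedge\xi_\ell)_{\ell\in\mcE}$ on $(\mcX|_\mcE)^2$ has kernel isomorphic to $\mcB(\mcE)$, and $\mcS(\mcE)$ is the annihilator of its image. With duality, this gives
\begin{subequations}\label{eq:dims}
\begin{align}
\dim\mcB(\mcE)&=2r(\mcE)-|\mcE|+s(\mcE),\\
\dim\mcR(\mcE)&=|\mcE|-2k(\mcE)+t(\mcE).
\end{align}
\end{subequations}
From now on, orthogonality among these four spaces refers to the inner product $\langle a,b\rangle:=\sum_\ell\epsilon_\ell a_\ell b_\ell$. Its weights are the line losses $\epsilon_\ell:=w_\ell\|x_\ell\|^2>0$. The definitions give
\begin{equation*}
\mcS\perp\mcB,\quad\mcQ\perp\mcR,\quad\mcQ\subseteq\mcB,\quad\mcS\subseteq\mcR,\quad1_\mcE\in\mcB\cap\mcR
\end{equation*}
for every $\mcE$. In particular, $\mcS\perp\mcQ$.

\emph{Step 2: choice of a state.} Consider two disjoint line sets. If some nonzero linear functional on $\mcX$ can be expressed through the coordinates of either set alone, select one such functional. Do this for all pairs of sets, and likewise for $\mcF$. We fix a state in $\mcD$ such that:
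\begin{itemize}
\item[p1)] all $s(\mcE)$ and $t(\mcE)$ are locally constant on $\mcD$;
\item[p2)] $\mcH_w$ restricted to any loop has dimension at least $2+c$;
\item[p3)] if $c=1$, no loop has all its drops parallel, and no selected functional vanishes on both columns of $x$ (respectively $f$).
\end{itemize}

To see that such a state exists, note that the projection of $\mcD$ to $w$ is open. So $w$ may be taken generic, and p2) follows from Lemma~\ref{le:link}. Next, take a harmonic drop vector with no zero entries. Any nearby vector in $\mcX$ is harmonic for the nearby weights that keep the flow unchanged. Hence a nonzero functional on $\mcX$ is nonzero on $\mcH_w$ for generic $w$, and dually for flows. Each event excluded in p3) therefore has codimension at least two in $\mcH_w^2$, whereas $\mcD$ meets $\mcH_w^2$ in a hypersurface. Finally, p2) and p3) are open conditions, and p1) holds on a dense open subset of $\mcD$.

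\emph{Step 3: a space containing all products.} Let $\vartheta_\ell$ be the angle of $x_\ell$ in the plane. Along any curve of states,
\begin{equation}\label{eq:angle}
\epsilon_\ell\dot\vartheta_\ell=f_\ell\wedge\dot x_\ell=x_\ell\wedge\dot f_\ell .
\end{equation}
Conversely, every $(\dot x,\dot f)\in\mcX^2\times\mcF^2$ satisfying the second equality is tangent to $\mcM$. Indeed, it says that $\dot f_\ell-w_\ell\dot x_\ell$ is a multiple $\dot w_\ell x_\ell$. By Step~1, the attainable vectors $\dot\vartheta$ are therefore exactly those orthogonal to $\mcS(\mcL)\oplus\mcQ(\mcL)$.

Let $\mcW$ be the orthogonal complement of the vectors $\dot\vartheta$ attainable along $\mcD$. It contains $\mcS(\mcL)\oplus\mcQ(\mcL)$ with codimension at most $c$. Define $\mcW(\mcE):=\mcW\cap\R^\mcE$ and
\begin{equation*}
d(\mcE):=\dim\mcW(\mcE)-s(\mcE)-t(\mcE)\geq0,
\end{equation*}
so that $d(\mcL)\leq c$. We claim that
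\begin{equation}\label{eq:products}
\mcS(\mcE)*\mcB(\mcE)\subseteq\mcW(\mcE),\quad\mcQ(\mcE)*\mcR(\mcE)\subseteq\mcW(\mcE).
\end{equation}
Take $\rho\in\mcS(\mcE)$, $\psi\in\mcB(\mcE)$, and a curve in $\mcD$ through the fixed state. By p1), $\xi=\psi x$ extends smoothly along the curve with $\xi\in(\mcX|_\mcE)^2$ and $f_\ell\wedge\xi_\ell=0$. Differentiate, multiply by $\rho_\ell$, and sum over $\mcE$. The terms with $\dot\xi$ cancel because $\rho f\in(\mcX^\perp)^2$. By \eqref{eq:angle}, what remains is $\langle\rho\psi,\dot\vartheta\rangle=0$. The second inclusion is dual.

\emph{Step 4: localization.} Let $\mcU\perp\mcU'$, and let $\mcU$ split along $\mcE'$. Then
\begin{equation}\label{eq:local}
(\mcU\oplus\mcU')\cap\R^{\mcE'}=(\mcU\cap\R^{\mcE'})\oplus(\mcU'\cap\R^{\mcE'}).
\end{equation}
Indeed, suppose $u+u'$ is supported on $\mcE'$, and let $u_0\in\mcU$ be the part of $u$ outside $\mcE'$. Then $0=\langle u+u',u_0\rangle=\langle u_0,u_0\rangle$, so $u_0=0$. It follows that $d(\mcE')\leq d(\mcE)$ whenever $\mcE'\subseteq\mcE$ and either $\mcS(\mcE)$ or $\mcQ(\mcE)$ splits along $\mcE'$.

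\emph{Step 5: two dimension bounds.} Let $d(\mcE)\leq c$. We show that if $\mcS(\mcE)$ is connected on $\mcE$, then
\begin{equation}\label{eq:B}
\dim\mcB(\mcE)\leq1+t(\mcE)+d(\mcE).
\end{equation}
By duality, if $\mcQ(\mcE)$ is connected on $\mcE$, then
\begin{equation}\label{eq:R}
\dim\mcR(\mcE)\leq1+s(\mcE)+d(\mcE).
\end{equation}
Omit the argument $\mcE$. If $\mcS*\mcB$ is connected on $\mcE$, then \eqref{eq:kneser} and \eqref{eq:products} give \eqref{eq:B}.

Otherwise, let $\mcE_1,\mcE_2,\ldots$ be the blocks of $\mcS*\mcB$, and set $\tilde\mcS:=\bigoplus_b\mcS|_{\mcE_b}$. Since $1_\mcE\in\mcB$, we have $\tilde\mcS\subseteq\mcS*\mcB$. For $\rho\in\mcS$ and $\psi\in\mcB$, the vector $1_{\mcE_b}\rho\psi$ lies in $\mcS*\mcB$, which is orthogonal to $1_\mcE$. Hence $\tilde\mcS\perp\mcB$, and so $\tilde\mcS\perp\mcQ$. As $\mcS$ is connected, no $\mcS|_{\mcE_b}$ is contained in $\mcS$. Consequently $d(\mcE)=c=1$, the space $\mcS$ is a hyperplane in $\tilde\mcS$, and $\mcW(\mcE)=\tilde\mcS\oplus\mcQ$.

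By \eqref{eq:local}, $\mcW(\mcE_b)=\mcS|_{\mcE_b}\oplus\mcQ(\mcE_b)$. Applying \eqref{eq:kneser} on $\mcE_b$ gives $\dim\mcB|_{\mcE_b}\leq1+t(\mcE_b)$, whence
\begin{equation*}
\mcB|_{\mcE_b}=\R1_{\mcE_b}\oplus\mcQ(\mcE_b).
\end{equation*}
Modulo $\mcQ$, every element of $\mcB$ thus has the form $\psi=\sum_b\gamma_b1_{\mcE_b}\in\mcB$.

Fix $b\neq b'$. Since $\mcS$ is a hyperplane in $\tilde\mcS$, there are $\rho\in\mcS|_{\mcE_b}\setminus\mcS$ and $\rho'\in\mcS|_{\mcE_{b'}}$ with $\rho-\rho'\in\mcS$. Some column of $\rho f$ defines a nonzero functional on $\mcX$, and the same column of $\rho'f$ defines the same functional. So a functional $\lambda$ was selected for this pair in Step~2, and $\lambda(x)\neq0$ by p3). Apply $\lambda$ to an extension of $\psi x$ to $\mcX^2$. Its two expressions give $\gamma_b\lambda(x)=\gamma_{b'}\lambda(x)$. All $\gamma_b$ are therefore equal, so $\dim\mcB\leq1+t(\mcE)$ and \eqref{eq:B} holds.

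\emph{Step 6: contradiction.} Choose a minimal $\mcE$ with $s(\mcE)\geq1$ and $d(\mcE)\leq c$; the set $\mcL$ has both properties. By Step~4, $\mcS(\mcE)$ is connected on $\mcE$. Every line of $\mcE$ then lies on a loop within $\mcE$. If $c=1$, the set $\mcE$ is not a single loop, since a stress on a loop makes its drops parallel.

Suppose first that $\mcQ(\mcE)$ is also connected on $\mcE$. Adding \eqref{eq:B} and \eqref{eq:R} and using \eqref{eq:dims} gives $r(\mcE)-k(\mcE)\leq1+c$. However, $\mcH_w|_\mcE$ and $\mcF^\perp\cap\R^\mcE$ are subspaces of $\mcX|_\mcE$ that are orthogonal with respect to the weights $w$. So $\dim\mcH_w|_\mcE\leq r(\mcE)-k(\mcE)$, which contradicts p2).

Hence the blocks $\mcP_1,\mcP_2,\ldots$ of $\mcQ(\mcE)$, if there are any, are proper subsets of $\mcE$. Step~4 gives $d(\mcP_a)\leq c$, and minimality gives $s(\mcP_a)=0$. From \eqref{eq:dims}, \eqref{eq:B}, and \eqref{eq:R},
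\begin{align*}
2r(\mcE)-|\mcE|&\leq c+\textstyle\sum_at(\mcP_a),\\
t(\mcP_a)&\leq2k(\mcP_a)+1-|\mcP_a|+d(\mcP_a).
\end{align*}
Let $\fP$ consist of the blocks $\mcP_a$ and the remaining lines of $\mcE$ taken singly. The two inequalities give
\begin{equation}\label{eq:sigma}
\sigma(\fP)\leq c+\textstyle\sum_ad(\mcP_a).
\end{equation}
If at most one $d(\mcP_a)$ is nonzero, then $\sigma(\fP)\leq2c$.

Otherwise $c=1$ and, say, $d(\mcP_1)=d(\mcP_2)=1$. For $\mcE'=\mcP_1\cup\mcP_2$ we then have $\dim\mcW(\mcE')\geq t(\mcE')+2$, while $d(\mcE')\leq1$ by Step~4. So $s(\mcE')\geq1$, and minimality gives $\mcE'=\mcE$. Now $\fP$ has exactly two parts, so $\sigma(\fP)$ is even. It is at most three by \eqref{eq:sigma}, hence at most two.

In all cases $\sigma(\fP)\leq2c$, which contradicts Lemma~\ref{le:count}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:rank}]
Let $h$ be the functional on $\mcX$ giving the potential difference between $i$ and $j$. Let $\Sigma$ be the set of states for which $h(x)=0$ but $h$ does not vanish on all of $\mcH_w$.

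It suffices to find an unstressed state in $\Sigma$. Indeed, let the first two patterns produce this state, and choose the third with $h\neq0$. Then $\bv_i-\bv_j$ is nonzero only in its third entry, and any $\omega$ as in the statement is a stress of the state. The linear map sending $\omega$ to the cross products of the rows of $\bY(\omega)\bV$ with $\bv_i-\bv_j$ is thus injective at one point. It is then generically injective, which is the claim.

\emph{Step 1: $\Sigma$ is nonempty.} We show that $h$ and the drop on any line $(m,n)$ are independent on $\mcH_w$ for generic $w$. Otherwise they are dependent for all $w>0$. Fix a generic $w$, and let $u_a$ denote evaluation of harmonic potentials at bus $a$. If $\phi$ is a positive harmonic potential, the weights $w_{ab}\phi_a\phi_b$ have the harmonic potentials $\chi/\phi$, where $\chi$ is harmonic for $w$ (the Doob transform). Hence
\begin{equation*}
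u_i/\phi_i-u_j/\phi_j\quad\text{and}\quad u_m/\phi_m-u_n/\phi_n
\end{equation*}
are dependent. By Lemmas~\ref{le:zone} and~\ref{le:link}, the second vector is nonzero and $\phi_i/\phi_j$ varies with $\phi$. Thus $u_i$ and $u_j$ lie in the span of $u_m$ and $u_n$. This is impossible because $\{i,j,m,n\}$ is $3$-linked.

So $\Sigma$ is a nonempty submanifold of $\mcM$ of codimension two, and its projection to $w$ is a submersion. Suppose all of its states are stressed. Shrink $\Sigma$ to an open subset on which $s(\mcL)$ is constant.

\emph{Step 2: no redrawing separates $i$ from $j$.} Suppose $h(\psi x)\neq0$ for some state in $\Sigma$ and some $\psi\in\mcB(\mcL)$. Extend $\psi$ smoothly over nearby states of $\Sigma$, and consider
\begin{equation*}
(w,x,\tau)\mapsto\big(w/(1+\tau\psi),\,(1+\tau\psi)x\big).
\end{equation*}
For small $\tau$, the image is a state with the same flows $f$. It is stressed, since $\mcS(\mcL)$ depends only on $f$. The map is an immersion at $\tau=0$ because $h$ changes with $\tau$. Locally, its image is a hypersurface on which the projection to $w$ is a submersion. This contradicts Proposition~\ref{pro:key}-ii).

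\emph{Step 3: merging $i$ and $j$.} By Step~2, for each $g\in\R^2$ the functional $\xi\mapsto g\wedge h(\xi)$ on $\mcX^2$ vanishes on the kernel of $\xi\mapsto(f_\ell\wedge\xi_\ell)_\ell$. It therefore equals $\sum_\ell\rho_\ell f_\ell\wedge\xi_\ell$ for some $\rho=\rho(g)$, which can be chosen linear in $g$ and smooth in the state. In other words, the flow $\rho(g)f$ carries current $g$ from $i$ to $j$ and is conserved elsewhere.

Let $\mcG/ij$ be the multigraph obtained by merging $i$ and $j$ into a bus $z$, which is an anchor if $i$ or $j$ is. Each state in $\Sigma$ is a state of $\mcG/ij$. Its stress space there has dimension at least three, since it contains the stresses of $\mcG$ and the vectors $\rho(g)w$.

If $i$ and $j$ are both anchors, $\Sigma$ is open among the states of $\mcG/ij$. Otherwise, say $i$ is not an anchor. The map
\begin{equation*}
(w,x,g)\mapsto\big((1+\rho(g))w,\,x\big)
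\end{equation*}
sends $\Sigma\times\R^2$, for small $g$, to states of $\mcG/ij$. Both manifolds have dimension $L+2C$. The map is an immersion at $g=0$, because the net current leaving $i$ on its original lines equals $g$. It leaves $x$, and hence the stress space, unchanged. In both cases, an open set of states of $\mcG/ij$ has stress dimension at least three.

\emph{Step 4: simplification.} Eliminate by series reduction all pass-through buses of $\mcG$ other than $i$ and $j$. This maps open sets of states to open sets and preserves stress dimensions. The reduced graph is simple and inherits (a), (b$^+$), and (c$^+$), so we rename it $\mcG$. Buses $i$ and $j$ are not adjacent. They have at most two common neighbors, since three would give five buses with six pieces, against (c$^+$).

Combine the resulting parallel lines of $\mcG/ij$ to get a simple graph $\mcG'$. Each combination is an open map on states and lowers the stress dimension by one. So $\mcG'$ has an open set of stressed states. We now verify (a)--(c) for $\mcG'$, which contradicts Proposition~\ref{pro:key}-i).

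\emph{Condition (a).} A non-anchor bus other than $z$ had degree at least three and has lost at most one line. If $z$ is not an anchor, it has at least as many neighbors as $i$.

\emph{Condition (b).} Let $|\mcK|\leq2$ in $\mcG'$. If $z\notin\mcK$, then $z$ is not in the zone of $\mcK$, as $i$ and $j$ would otherwise share a section. The zone is then part of the zone in $\mcG$ and has no loop. If $z\in\mcK$, put $\mcK':=(\mcK\setminus\{z\})\cup\{i,j\}$. The zone of $\mcK'$ in $\mcG$ is a forest whose buses outside $\mcK'$ have degree at least three. As $|\mcK'|\leq3$, it consists of at most two lines within $\mcK'$ or is a star with three lines. Neither yields a loop in $\mcG'$.

\emph{Condition (c).} If $z\notin\mcK$, merging does not increase the number of pieces. If $z\in\mcK$ and $|\mcK|\geq2$, the number of pieces in $\mcG'$ is $\beta(\mcK')$ minus the number of common neighbors of $i$ and $j$ in $\mcK'$. We need this to be at most $2|\mcK'|-5$. By (b$^+$), (c$^+$), and Lemma~\ref{le:zone}-iii), $\beta(\mcK')$ already meets this bound unless equality holds in that lemma with $(|\mcK'|,\mu)=(3,0)$ or $(4,1)$. In these cases the excess is one. Every piece then has two attachments, and so is a single line by Lemma~\ref{le:zone}-i). The zone is therefore a two-line path from $i$ to $j$, or a four-line loop with $i$ and $j$ opposite. Either way $\mcK'$ contains a common neighbor, which removes the excess.
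\end{IEEEproof}

\end{document}
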